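# FINITE FAMILIES OF ϕ-DIVERGENCES, DEFICIENCY, AND WIDTHS OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We study how many ϕ-divergences, chosen in advance, are needed to determine every model with $k$ distributions up to LeCam distance $\varepsilon$, where $k$ is fixed. The number has exact order $\varepsilon^{-2/3}$ for $k=2$ and $\varepsilon^{-4/3}$ for $k=3$. The pattern changes at $k=4$. Up to one factor $\ln(1/\varepsilon)$, the order is $\varepsilon^{-2}\ln^2(1/\varepsilon)$ for $k=4$ and $\varepsilon^{-(k-2)}$ for $k\ge5$. The models constructed for the lower bound already differ in a Bayes test between two mixtures. For models whose standard measures have densities in a fixed $L_p$-ball, $1<p<2$, we find the exact order for every $k$. The proofs also give the order of the Kolmogorov widths of convex Lipschitz functions in $L_q$ for $2<q<\infty$ and, up to a logarithmic factor, for $q=\infty$.

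*Keywords:* divergences, deficiency, convex functions, Kolmogorov widths

*Classification:* 62B15, 62B10, 41A46

## 1. INTRODUCTION

Györfi and Nemetz [6] extended Csiszár's ϕ-divergence from two distributions to a model $\mathcal M=\{P_1,\dots,P_k\}$. Their functional can be written as

$$D_\phi(\mathcal M)=\int\phi(L_1,\dots,L_k)\,\mathrm dR,\qquad R=\frac1k\sum_{i=1}^kP_i,\qquad L_i=\frac1k\frac{\mathrm dP_i}{\mathrm dR},$$

where $\phi$ is convex on the probability simplex. It covers all Csiszár divergences between mixtures of the $P_i$ and all mutual ϕ-informations. Up to sign, it also covers Hellinger transforms and minimal Bayes risks.

Liese [9] treats two uses of divergences in binary models. Sufficiency of a statistic can be read off from one finite divergence with strictly convex $\phi$ (Theorem 3.3 there). For the LeCam distance of two arbitrary binary models he proves (Theorem 4.2 there)

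$$\Delta(\mathcal M,\mathcal N)=\sup_{\phi\in\mathcal F}|D_\phi(\mathcal M)-D_\phi(\mathcal N)|. \tag{1.1}$$

Here $\mathcal F$ is a normalized infinite family that contains the elementary convex functions, those with a single kink. We ask how far this family can be reduced, for two or more distributions. Let

$$e_n=\inf_{\phi_1,\dots,\phi_n}\sup\big\{\Delta(\mathcal M,\mathcal N):D_{\phi_i}(\mathcal M)=D_{\phi_i}(\mathcal N)<\infty,\ i=1,\dots,n\big\}. \tag{1.2}$$

This is the accuracy with which the best $n$ divergences determine a model. Theorem 4.3 gives the following bounds, up to constants that depend on $k$.

| | lower bound for $e_n$ | upper bound for $e_n$ |
|---|---|---|
| $k=2$ | $n^{-3/2}$ | $n^{-3/2}$ |
| $k=3$ | $n^{-3/4}$ | $n^{-3/4}$ |
| $k=4$ | $n^{-1/2}\ln n$ | $n^{-1/2}(\ln n)^{3/2}$ |
| $k\ge5$ | $n^{-1/(k-2)}$ | $(n/\ln n)^{-1/(k-2)}$ |

We have not closed the logarithmic gap for $k\ge4$. If the law of $(L_1,\dots,L_k)$ is required to have a density in a fixed $L_p$-ball with $1<p<2$, we obtain matching bounds for all $k$.

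The problem is dual to the approximation of convex Lipschitz functions of $d=k-1$ variables by $n$-dimensional linear spaces. Several cases of the latter problem have been studied.

- For $d=1$ and the uniform norm, Gopalan et al. [5] showed that the dimension needed for accuracy $\varepsilon$ is $\varepsilon^{-2/3}$ up to logarithmic factors.
- Konovalov and Maiorov [10] found the multivariate widths in $L_1$.
- Siegel and Xu [15] proved the lower bound $n^{-3/(2d)}$ in $L_2$ for the functions $(\theta\cdot x-t)_+$.
- Bonito et al. [2] study the related problem of recovering convex functions from point values.

For $d\le2$ our rates can be assembled from the $L_2$ bound and Kashin's work [8]. The main contribution is the case $d\ge3$, which to our knowledge is new. There the rate $n^{-3/(2d)}$ fails in every $L_q$ with $q>2$, by a logarithm if $d=3$ and by a power of $n$ if $d\ge4$.

Section 2 proves the lower bound for convex functions and Section 3 the upper bound. Section 4 applies both to statistical models.

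## 2. ELEMENTARY CONVEX FUNCTIONS AND FINITE DIMENSIONAL SPACES

Let $S$ be a convex body in the unit ball of $\mathbb R^d$ with $0$ in its interior. Let $\Omega$ be a closed ball with center $0$ in the interior of $S$. We fix $2<q\le\infty$ and define $p\in[1,2)$ by $1/p+1/q=1$. The positive constants $c,C$ depend only on $S$ and $q$ and may change from line to line. For $n\ge2$ put

$$r_n=\begin{cases}n^{-3/(2d)}&\text{if } d=1,2,\\ n^{-1/2}\ln n&\text{if } d=3,\\ n^{-(1+1/q)/(d-1+2/q)}&\text{if } d\ge4.\end{cases} \tag{2.1}$$

The multivariate counterparts of the elementary convex functions of [9] are

$$\psi_{\theta,t}(x)=(\theta\cdot x-t)_+,\qquad\theta\in\mathbb S^{d-1},\quad|t|\le2.$$

Let $\sigma$ be the surface measure on $\mathbb S^{d-1}$ (the counting measure if $d=1$), and let $\omega=\sigma\otimes\mathrm dt$ on $\mathbb S^{d-1}\times[-2,2]$. All functions are real, $\langle\cdot,\cdot\rangle$ is the inner product of $L_2(\Omega)$, and $\widehat u(\xi)=\int u(x)e^{-i\xi\cdot x}\,\mathrm dx$.

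We need the following form of the Fourier slice theorem.

**Lemma 2.1.** If $F\in C_c^\infty(\mathbb R)$ is even and $u\in L_2(\Omega)$, then

$$\left|\iiint F(\theta\cdot(x-y))\,u(x)u(y)\,\mathrm dx\,\mathrm dy\,\sigma(\mathrm d\theta)\right|\le C\|u\|_2^2\,\sup_{\tau>0}\tau^{1-d}|\widehat F(\tau)|.$$

*Proof.* Extend $u$ by zero. By Fourier inversion for $F$ and polar coordinates, the integral is a constant multiple of

$$\int\!\!\int_0^\infty\widehat F(\tau)|\widehat u(\tau\theta)|^2\,\mathrm d\tau\,\sigma(\mathrm d\theta)=\int_{\mathbb R^d}|\xi|^{1-d}\widehat F(|\xi|)\,|\widehat u(\xi)|^2\,\mathrm d\xi.$$

The claim follows from Plancherel's theorem. □

**Theorem 2.2.** For every subspace $V\subset L_2(\Omega)$ of dimension at most $n$ there are $h\in L_2(\Omega)$ and an elementary function $\psi_{\theta,t}$ such that

$$h\perp V,\qquad\|h\|_p=1,\qquad\langle\psi_{\theta,t},h\rangle\ge c\,r_n.$$

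*Proof.* We take a function that oscillates across the kink of $\psi_{\theta,t}$, remove its projection on $V$, and average over $(\theta,t)$.

Let $u_1,\dots,u_m$, $m\le n$, be an orthonormal basis of $V$. Let $G$ be smooth, even and supported in $[-1,1]$. On $\Omega$ define

$$g_{\theta,t}(x)=G''(\theta\cdot x-t),\qquad v_{\theta,t}=\sum_i\langle g_{\theta,t},u_i\rangle u_i,\qquad h_{\theta,t}=g_{\theta,t}-v_{\theta,t}.$$

Then $h_{\theta,t}\perp V$. For $x,y\in\Omega$, integration by parts gives

$$\int_{-2}^2\psi_{\theta,t}(x)g_{\theta,t}(y)\,\mathrm dt=G(\theta\cdot(x-y)), \tag{2.2}$$

since the integrand vanishes for $|t|>2$. Taking $x=y$ yields $\int\langle\psi_{\theta,t},g_{\theta,t}\rangle\,\mathrm d\omega=\sigma(\mathbb S^{d-1})|\Omega|\,G(0)$. Again by (2.2), each term $\int\langle\psi_{\theta,t},u_i\rangle\langle g_{\theta,t},u_i\rangle\,\mathrm d\omega$ is the integral in Lemma 2.1 with $F=G$ and $u=u_i$. Hence, for $G(0)>0$,

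$$\int\langle\psi_{\theta,t},h_{\theta,t}\rangle\,\mathrm d\omega\ge c\,G(0)-Cn\sup_{\tau>0}\tau^{1-d}|\widehat G(\tau)|. \tag{2.3}$$

Likewise, $\int\langle g_{\theta,t},u_i\rangle^2\,\mathrm d\omega$ is the integral in Lemma 2.1 with $F=G''*G''$. Therefore

$$\int\|v_{\theta,t}\|_2^2\,\mathrm d\omega\le Cn\sup_{\tau>0}\tau^{5-d}|\widehat G(\tau)|^2.$$

We have $\|g_{\theta,t}\|_p\le C\|G''\|_{L_p(\mathbb R)}$, and $\|v_{\theta,t}\|_p\le C\|v_{\theta,t}\|_2$ because $p<2$. The Cauchy–Schwarz inequality now gives

$$\int\|h_{\theta,t}\|_p\,\mathrm d\omega\le C\|G''\|_{L_p(\mathbb R)}+C\sqrt n\,\sup_{\tau>0}\tau^{(5-d)/2}|\widehat G(\tau)|. \tag{2.4}$$

To choose $G$, fix a smooth even function $\eta$, supported in $[-1,1]$, with

$$\eta(0)=1,\qquad|\widehat\eta(\tau)|\le C\min(\tau^d,\tau^{-3}),\quad\tau>0.$$

For example, take the derivative of order $2d$ of an even bump function that equals $s^{2d}/(2d)!$ near $0$. For integers $0\le a\le b$ set

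$$G(s)=\sum_{j=a}^b\eta(2^js).$$

Then $G(0)=b-a+1$ and $\|G''\|_{L_p(\mathbb R)}\le C2^{b(1+1/q)}$. For each of the exponents $\beta=1-d$ and $\beta=(5-d)/2$ we have $\tau^\beta|\widehat\eta(\tau)|\le C\min(\tau,1/\tau)$. Thus

$$\tau^\beta|\widehat G(\tau)|\le C\sum_{j=a}^b2^{j(\beta-1)}\min(2^{-j}\tau,2^j/\tau)\le C\max_{a\le j\le b}2^{j(\beta-1)}. \tag{2.5}$$

In particular, the subtracted term in (2.3) is at most $Cn2^{-ad}$. Let $a_0$ be the least integer with $2^{a_0d}\ge C_0n$, where $C_0\ge1$ is a sufficiently large constant. For $a\ge a_0$ the right side of (2.3) is at least $c(b-a+1)$. By (2.3)–(2.5), the integral of $\langle\psi_{\theta,t},h_{\theta,t}\rangle-\rho\|h_{\theta,t}\|_p$ with respect to $\omega$ is then positive for

$$\rho=\frac{c\,(b-a+1)}{2^{b(1+1/q)}+\sqrt n\,\max_{a\le j\le b}2^{j(3-d)/2}} \tag{2.6}$$

with $c$ small enough. At some $(\theta,t)$ the integrand is positive. There $h_{\theta,t}\ne0$, and $h=h_{\theta,t}/\|h_{\theta,t}\|_p$ satisfies $\langle\psi_{\theta,t},h\rangle>\rho$.

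It remains to choose $a$ and $b$. For $d\le2$ take $a=b=a_0$. The denominator in (2.6) is then at most $Cn^{3/(2d)}$.

For $d\ge3$ let $b$ be the least integer such that $b\ge a_0$ and $2^{b(d-1+2/q)}\ge n$. Since $d-1+2/q<d$, we have

$$2^b\asymp n^{1/(d-1+2/q)},\qquad b-a_0+1\ge c\ln n.$$

If $d=3$, take $a=a_0$. The numerator in (2.6) is at least $c\ln n$ and the denominator is at most $C\sqrt n$. If $d\ge4$, take $a=b$. Both terms of the denominator are then at most $2^{b(1+1/q)}$. In every case $\rho\ge c\,r_n$. □

Averaging an orthogonal projection is a classical way to bound widths from below, see Ismagilov [7]. For finite dimensional bounds in $\ell_q$, $q>2$, see Gluskin [4]. The logarithm at $d=3$ parallels the theorem of Malykhin [12] that the univariate Sobolev class $W_1^1$ has widths of order $n^{-1/2}\ln n$ in $L_q$, $2<q<\infty$. For $d\ge4$ the gain over the $L_2$ bound comes from testing at a frequency far above $n^{1/d}$.

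## 3. WIDTHS OF CONVEX FUNCTIONS

Let $\mathcal C$ be the class of convex 1-Lipschitz functions $\phi$ on $\mathbb R^d$ with $\phi(0)=0$. Every function on $S$ with these properties extends to a member of $\mathcal C$.

We regard $S$ as a subset of the torus $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$. In this section $\|\cdot\|_s$ refers to the normalized measure on $\mathbb T^d$, and $\widehat u(\xi)$, $\xi\in\mathbb Z^d$, are Fourier coefficients. Let $\mathcal T_N$ be the space of real trigonometric polynomials with frequencies $|\xi|\le N$. Fix a smooth $\chi\ge0$ that equals $1$ on $S$ and vanishes for $|x|\ge2$. Then $\chi\phi$ can be viewed as a function on $\mathbb T^d$.

Let $\kappa$ be a smooth even function with $\kappa(\xi)=1$ for $|\xi|\le1$ and $\kappa(\xi)=0$ for $|\xi|\ge2$. Let $K$ be its inverse Fourier transform on $\mathbb R^d$, and put $K_N(x)=N^dK(Nx)$.

**Lemma 3.1.** For $\phi\in\mathcal C$ and $f=\chi\phi$ put $f_0=K_1*f$ and $f_j=(K_{2^j}-K_{2^{j-1}})*f$, $j\ge1$. Then $f=\sum_{j\ge0}f_j$ uniformly, and

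$$\|f_j\|_s\le C2^{-j(1+1/s)},\qquad1\le s\le\infty. \tag{3.1}$$

Moreover $f_0\in\mathcal T_2$, and for $j\ge1$ the frequencies of $f_j$ satisfy $2^{j-1}\le|\xi|\le2^{j+1}$.

*Proof.* The function $f$ is bounded and Lipschitz, uniformly in $\phi$. This gives the convergence and the case $j=0$. The statement on frequencies follows from the choice of $\kappa$. For $j\ge1$ the kernel has integral zero, so $\|f_j\|_\infty\le C2^{-j}$.

By convexity the distributional Laplacian $\nabla^2\phi$ is a nonnegative measure, and $\int\chi\,\mathrm d(\nabla^2\phi)=-\int\nabla\chi\cdot\nabla\phi\,\mathrm dx\le C$. Hence

$$\nabla^2f=\chi\nabla^2\phi+2\nabla\chi\cdot\nabla\phi+\phi\nabla^2\chi$$

has total variation at most $C$ on $\mathbb T^d$. The Fourier transform of $K_1-K_{1/2}$ vanishes near $0$, so $K_1-K_{1/2}=\nabla^2H$ for a Schwartz function $H$. Therefore

$$f_j=2^{-2j}\,\big(2^{jd}H(2^j\cdot)\big)*\nabla^2f,\qquad\|f_j\|_1\le C2^{-2j}.$$

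Hölder's inequality gives (3.1). □

We use two known results on finite dimensional widths. Both have absolute constants.

The first is due to Pajor and Tomczak-Jaegermann [13], see also [14, Chapter 5]. Let $E$ be a finite dimensional real space with a Euclidean norm $|\cdot|$ and a second norm $\|\cdot\|$. Let $\gamma$ be a standard Gaussian vector of $(E,|\cdot|)$. For each $n\ge1$ there is a subspace $V$ with $\dim V\le n$ and

$$\inf_{v\in V}\|u-v\|\le Cn^{-1/2}\,\mathbb E\|\gamma\|\;|u|,\qquad u\in E. \tag{3.2}$$

The second is Kashin's theorem [8] in the sharp form of Garnaev and Gluskin [3]. For $1\le n<m$ there is a subspace $W\subset\mathbb R^m$ with $\dim W\le n$ and

$$\inf_{w\in W}\|y-w\|_{\ell_\infty}\le C\sqrt{\frac{\ln(em/n)}n}\;\|y\|_{\ell_2},\qquad y\in\mathbb R^m. \tag{3.3}$$

Put

$$r_n^*=\begin{cases}r_n(\ln n)^{1/(d-1)}&\text{if } q=\infty\text{ and } d\ge3,\\ r_n&\text{otherwise.}\end{cases} \tag{3.4}$$

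**Theorem 3.2.** For every $n\ge2$ there is a subspace $V\subset\mathcal T_{Cn^2}$ with $\dim V\le n$ such that

$$\inf_{v\in V}\|\chi\phi-v\|_q\le Cr_n^*,\qquad\phi\in\mathcal C.$$

**Corollary 3.3.** The Kolmogorov width

$$d_n(\mathcal C,L_q(S))=\inf_{\dim V\le n}\ \sup_{\phi\in\mathcal C}\ \inf_{v\in V}\|\phi-v\|_{L_q(S)}$$

lies between $c\,r_n$ and $Cr_n^*$. It has exact order $r_n$ if $2<q<\infty$, and also if $q=\infty$ and $d\le2$.

*Proof.* Let $f=\chi\phi$.

*The case $d\ge3$.* Put $N=2^{J+1}$ and $u=\sum_{j\le J}f_j\in\mathcal T_N$, where $J\ge0$ is chosen below. By (3.1), $\|f-u\|_q\le CN^{-1-1/q}$. Equip $\mathcal T_N$ with the Euclidean norm

$$|u|^2=\sum_\xi(1+|\xi|)^{\beta}|\widehat u(\xi)|^2,$$

where $\beta=3$ if $d=3$ and $\beta=7/2$ if $d\ge4$. Each frequency occurs in at most three of the $f_j$, so (3.1) gives $|u|^2\le C\sum_{j\le J}2^{j(\beta-3)}$.

At every point $x$ the Gaussian polynomial $\gamma(x)$ has variance $\nu=\sum_{|\xi|\le N}(1+|\xi|)^{-\beta}$. Consequently

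$$|u|\sqrt\nu\le\begin{cases}C\ln N&\text{if } d=3,\\ CN^{(d-3)/2}&\text{if } d\ge4.\end{cases}$$

Fubini's theorem gives $\mathbb E\|\gamma\|_s\le\sqrt{s\nu}$ for $2\le s<\infty$. Since $\gamma=K_N*\gamma$, Hölder's inequality gives $\|\gamma\|_\infty\le CN^{d/s}\|\gamma\|_s$ with $C$ independent of $s$. Taking $s=2+\ln N$, we get $\mathbb E\|\gamma\|_\infty\le C\sqrt{\nu\ln N}$.

Let $\Lambda=1$ if $q<\infty$ and $\Lambda=\sqrt{\ln N}$ if $q=\infty$. By (3.2) there is $V\subset\mathcal T_N$, independent of $\phi$, with $\dim V\le n$ and

$$\inf_{v\in V}\|f-v\|_q\le CN^{-1-1/q}+C\Lambda\,n^{-1/2}|u|\sqrt\nu.$$

For $d=3$ choose $N\asymp n$. For $d\ge4$ choose $N\asymp n^{1/(d-1+2/q)}$ if $q<\infty$, and $N\asymp(n/\ln n)^{1/(d-1)}$ if $q=\infty$. In each case the right side is at most $Cr_n^*$.

*The case $d\le2$.* It suffices to treat $q=\infty$. We use Maiorov's discretization method [11].

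For an integer $N\ge1$ let $Z\subset\mathbb T^d$ be the uniform grid with $m=(8N)^d$ points. For $y\in\mathbb R^Z$ define

$$(Iy)(x)=\frac1m\sum_{z\in Z}y_z\sum_{\xi\in\mathbb Z^d}\kappa(\xi/N)e^{i\xi\cdot(x-z)}.$$

Then $Iy\in\mathcal T_{2N}$. The inner sum is a constant multiple of the periodization of $K_N$, so the rapid decay of $K$ gives $\|Iy\|_\infty\le C\|y\|_{\ell_\infty}$. The grid integrates trigonometric polynomials of degree less than $8N$ exactly. Thus, for $u\in\mathcal T_N$,

$$I(u|_Z)=u,\qquad\|u|_Z\|_{\ell_2}=\sqrt m\,\|u\|_2.$$

By (3.3), for $1\le l<m$ there is a subspace $I(W)\subset\mathcal T_{2N}$ of dimension at most $l$ that approximates every $u\in\mathcal T_N$ uniformly within

$$C\sqrt{(m/l)\ln(em/l)}\;\|u\|_2\le C(m/l)^{2/3}\|u\|_2. \tag{3.5}$$

Let $J$ be the largest integer with $2^{Jd}\le n$. For $i=1,\dots,J$ apply (3.5) with $N=2^{J+i+1}$ and $l=\lceil n/i^2\rceil$. Let $V$ be the sum of the resulting spaces and $\mathcal T_{2^{J+1}}$. Then $\dim V\le Cn$ and $V\subset\mathcal T_{4n^2}$. By (3.1), the uniform distance from $f$ to $V$ is at most

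$$C\sum_{i=1}^J(i^22^{id})^{2/3}\,2^{-3(J+i)/2}+C\sum_{j>2J}2^{-j}\le C2^{-3J/2}\le Cr_n,$$

because $2d/3<3/2$. Replacing $n$ by a fixed fraction of $n$ reduces the dimension to at most $n$. The finitely many small values of $n$ are covered by $V=\{0\}$.

The upper bound in the corollary follows by restriction to $S$. For the lower bound, add the constants to a given space $V$, restrict to $\Omega$, and apply Theorem 2.2. The function $\phi=\psi_{\theta,t}-\psi_{\theta,t}(0)$ belongs to $\mathcal C$. For all $v\in V$,

$$\|\phi-v\|_{L_q(S)}\ge\langle\phi-v,h\rangle\ge c\,r_{n+1},$$

and $r_{n+1}\asymp r_n$. □

## 4. FINITE FAMILIES OF ϕ-DIVERGENCES AND DEFICIENCY

From now on $S$ is the probability simplex in $\mathbb R^k$ and $d=k-1$. We identify the affine hull of $S$ isometrically with $\mathbb R^d$ so that the center of $S$ becomes $0$. The barycentric coordinates of $x$ are still denoted by $x_1,\dots,x_k$.

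Consider models

$$\mathcal M=(\mathcal X,\mathfrak A,\{P_1,\dots,P_k\})\quad\text{and}\quad\mathcal N=(\mathcal Y,\mathfrak B,\{Q_1,\dots,Q_k\})$$

on standard Borel spaces. The *standard measure* $m_{\mathcal M}$ is the law of $(L_1,\dots,L_k)$ under $R$. It is a probability measure on $S$ with barycenter $0$. Conversely, every such measure $m$ is the standard measure of the model $P_i(\mathrm dx)=kx_i\,m(\mathrm dx)$ on $S$.

**Definition 4.1.** A convex Borel function $\phi:S\to(-\infty,\infty]$ is *admissible* if it is finite in the interior of $S$. The *ϕ-divergence* of $\mathcal M$ is $D_\phi(\mathcal M)=\int\phi\,\mathrm dm_{\mathcal M}$.

The deficiency and the LeCam distance are

$$\delta(\mathcal M,\mathcal N)=\inf_T\max_i\sup_{B\in\mathfrak B}|Q_i(B)-(TP_i)(B)|,\qquad\Delta(\mathcal M,\mathcal N)=\max\big(\delta(\mathcal M,\mathcal N),\delta(\mathcal N,\mathcal M)\big),$$

where $T$ runs through the stochastic kernels. Using the $L_1$ distance instead would double both quantities.

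By LeCam's randomization criterion, see Torgersen [16, Chapter 6], $\Delta(\mathcal M,\mathcal N)$ is the supremum of the absolute differences of the minimal Bayes risks in the two models. The supremum is taken over all priors $\Pi$, finite decision spaces, and losses $\ell(i,a)\in[0,1]$. Such a risk equals $-D_\phi$ for

$$\phi(x)=-k\min_a\sum_i\Pi(i)\,\ell(i,a)\,x_i,$$

and this function is convex and $k$-Lipschitz. Hence

$$\Delta(\mathcal M,\mathcal N)\le k\sup_{\phi\in\mathcal C}|D_\phi(\mathcal M)-D_\phi(\mathcal N)|. \tag{4.1}$$

As in [9], write $P\Pi=\sum_i\Pi(i)P_i$. Let $b_\pi(P,Q)$ be the minimal Bayes error for testing $P$ against $Q$ with prior weights $\pi$ and $1-\pi$. Let $B_\pi=\pi\wedge(1-\pi)-b_\pi$ be the statistical information.

Let $\mathfrak M_1$ be the class of all models with $k$ distributions, and let $\lambda$ be the uniform distribution on $S$. For $1<p<2$ and a fixed $A>1$ put

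$$\mathfrak M_p=\big\{\mathcal M:\ m_{\mathcal M}\ll\lambda,\ \|\mathrm dm_{\mathcal M}/\mathrm d\lambda\|_{L_p(\lambda)}\le A\big\}.$$

Define $e_n(\mathfrak M_p)$ by (1.2), with admissible $\phi_i$ and with both models in $\mathfrak M_p$. Constants now depend on $k$, $p$ and $A$.

The next lemma turns a signed measure into a pair of models.

**Lemma 4.2.** Let $\mu$ be a signed measure on $\Omega$ that annihilates the affine functions, and suppose $\int\psi_{\theta,t}\,\mathrm d\mu>0$. If $p=1$, assume that $\mu$ has total variation at most $1$. If $p>1$, assume that $\mu\ll\lambda$ and $\|\mathrm d\mu/\mathrm d\lambda\|_{L_p(\lambda)}\le1$.

Then there are $\mathcal M,\mathcal N\in\mathfrak M_p$ whose standard measures have compact support in the interior of $S$ and satisfy $m_{\mathcal M}-m_{\mathcal N}=\alpha\mu$, where $\alpha>0$ is a constant. Moreover, there are $\pi\in(0,1)$ and priors $\Pi_1,\Pi_2$ with disjoint supports such that

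$$\Delta(\mathcal M,\mathcal N)\ge B_\pi(P\Pi_1,P\Pi_2)-B_\pi(Q\Pi_1,Q\Pi_2)\ge\frac\alpha3\int\psi_{\theta,t}\,\mathrm d\mu. \tag{4.2}$$

*Proof.* If $p=1$, set $A=2$. Choose $s\in(0,1)$ with $s^{-d/q}\le(1+A)/2$, and let $\lambda_0$ be the uniform distribution on $sS$. Its $\lambda$-density has $L_p$-norm $s^{-d/q}$. Put $\alpha=\min(1,A-1)/4$.

Let $\mu=\mu^+-\mu^-$ be the Jordan decomposition, and let $\check\mu$ be the image of $\mu^+$ under $x\mapsto-x$. Define

$$m_\pm=\alpha(\mu^\pm+\check\mu)+\big(1-2\alpha\mu^+(\Omega)\big)\lambda_0.$$

The measures $\mu^+$ and $\mu^-$ have equal first moments and equal mass, which is at most $1/2$. So $m_+$ and $m_-$ are probability measures with barycenter $0$. For $p>1$ their densities have norm at most $2\alpha+(1+A)/2\le A$. Let $\mathcal M$ and $\mathcal N$ be the corresponding models.

Write $\theta\cdot x-t=\sum_iw_ix_i$, where $w_i$ is the value at the $i$th vertex of $S$. Then $|w_i|\le3$. The function $\psi_{\theta,t}$ is not affine on $S$, so the $w_i$ take both signs. With $w=\sum_i|w_i|\le3k$ we can therefore write

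$$w_i=w\big(\pi\Pi_1(i)-(1-\pi)\Pi_2(i)\big),$$

where $0<\pi<1$ and the priors $\Pi_1,\Pi_2$ have disjoint supports. The identity $(y-z)_+=y-y\wedge z$ gives

$$D_{\psi_{\theta,t}}(\mathcal M)=\frac wk\big(\pi-b_\pi(P\Pi_1,P\Pi_2)\big),$$

and likewise for $\mathcal N$. Subtraction yields the second inequality in (4.2). The first holds because $b_\pi$ is a minimal Bayes risk for a zero-one loss. □

**Theorem 4.3.** Let $k\ge2$, $n\ge2$ and $1\le p<2$. Define $r_n$ and $r_n^*$ by (2.1) and (3.4), with $d=k-1$ and $1/p+1/q=1$.

A) For any admissible $\phi_1,\dots,\phi_n$ there are $\mathcal M,\mathcal N\in\mathfrak M_p$, a number $\pi\in(0,1)$ and priors $\Pi_1,\Pi_2$ such that $D_{\phi_i}(\mathcal M)=D_{\phi_i}(\mathcal N)<\infty$ for all $i$, and

$$\Delta(\mathcal M,\mathcal N)\ge B_\pi(P\Pi_1,P\Pi_2)-B_\pi(Q\Pi_1,Q\Pi_2)\ge c\,r_n.$$

For $p=1$ each model can be chosen with at most $n+k+1$ sample points.

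B) There are smooth convex 1-Lipschitz functions $\phi_1,\dots,\phi_n$ on $S$ such that, for all $\mathcal M,\mathcal N\in\mathfrak M_p$,

$$\Delta(\mathcal M,\mathcal N)\le Cr_n^*+Cn^{k+4}\max_{i\le n}|D_{\phi_i}(\mathcal M)-D_{\phi_i}(\mathcal N)|. \tag{4.3}$$

Consequently $c\,r_n\le e_n(\mathfrak M_p)\le Cr_n^*$. In particular, $e_n(\mathfrak M_p)\asymp r_n$ if $p>1$ or $k\le3$.

**Corollary 4.4.** Let $n_k(\varepsilon)$ be the least $n$ with $e_n(\mathfrak M_1)\le\varepsilon$. As $\varepsilon\downarrow0$,

$$n_2(\varepsilon)\asymp\varepsilon^{-2/3},\qquad n_3(\varepsilon)\asymp\varepsilon^{-4/3},$$

$$c\,\varepsilon^{-2}\ln^2(1/\varepsilon)\le n_4(\varepsilon)\le C\varepsilon^{-2}\ln^3(1/\varepsilon),$$

$$c\,\varepsilon^{-(k-2)}\le n_k(\varepsilon)\le C\varepsilon^{-(k-2)}\ln(1/\varepsilon),\qquad k\ge5.$$

*Proof.* A) Admissible functions are continuous in the interior of $S$. Apply Theorem 2.2 to the span of the affine functions and the restrictions of $\phi_1,\dots,\phi_n$ to $\Omega$. This span has dimension at most $n+k$, and $r_{n+k}\asymp r_n$.

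For the resulting $h$, a constant multiple $\mu$ of $h\,\mathrm d\lambda$ satisfies the assumptions of Lemma 4.2. It annihilates every $\phi_i$, and $\int\psi_{\theta,t}\,\mathrm d\mu\ge c\,r_n$. The lemma provides the models. Their divergences are finite because their standard measures have compact support in the interior of $S$.

If $p=1$, apply Carathéodory's theorem to the continuous map

$$x\mapsto\big(x,\phi_1(x),\dots,\phi_n(x),\psi_{\theta,t}(x)\big)\in\mathbb R^{n+k}$$

on that support. It replaces each standard measure by one with at most $n+k+1$ atoms and the same integral of this map. The divergences and the difference of the $B_\pi$ are unchanged.

B) Since $\Delta\le1$, we may assume $n\ge3$. Take $V$ from Theorem 3.2 with $\dim V=m\le n-1$. Let $\tau_1,\dots,\tau_m$ be a basis of $V$ that is orthonormal in $L_2(\mathbb T^d)$. Since $V\subset\mathcal T_{Cn^2}$, the Cauchy–Schwarz inequality bounds all derivatives of $\tau_i$ of order at most two by $Cn^{d+4}$. For a sufficiently small constant $c_0>0$, the functions

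$$\phi_i(x)=\tfrac14|x|^2+c_0n^{-d-4}\tau_i(x)\quad(i\le m),\qquad\phi_i(x)=\tfrac14|x|^2\quad(m<i\le n)$$

are therefore convex and 1-Lipschitz on $S$.

Given $\phi\in\mathcal C$, choose $v=\sum_iy_i\tau_i$ with $\|\chi\phi-v\|_q\le Cr_n^*$. Then $\|v\|_2\le C$, so $\sum_i|y_i|\le C\sqrt n$. On $S$ we have

$$\phi=(\phi-v)+c_0^{-1}n^{d+4}\sum_{i\le m}y_i(\phi_i-\phi_n).$$

Integrate this identity against $m_{\mathcal M}-m_{\mathcal N}$. The first term contributes at most $Cr_n^*$, by the uniform bound if $p=1$ and by Hölder's inequality if $p>1$. The second contributes at most $Cn^{d+5}\max_i|D_{\phi_i}(\mathcal M)-D_{\phi_i}(\mathcal N)|$. Now (4.3) follows from (4.1).

The corollary follows by inverting the bounds for $q=\infty$. □

Two natural families of divergences fall short of these rates.

**Example 4.5.** Let $k=2$ and $p=1$, and choose $n$ of the divergences $B_\pi$ on which (1.1) is built. Their $n$ kinks miss an interval $[t-s,t+s]\subset\Omega$ with $s\ge c/n$. Apply Lemma 4.2 to

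$$\mu=\tfrac14(\delta_{t-s}+\delta_{t+s})-\tfrac12\delta_t,$$

where $\delta_x$ is the point mass at $x$. We obtain two models that agree in these $n$ divergences and have distance at least $c/n$. The best families achieve $n^{-3/2}$.

**Example 4.6.** Let $k\ge2$ and $p=1$, and use all polynomials of degree at most $N\ge2$ that are convex on $S$. They span a space of dimension $n\asymp N^{k-1}$. By Bernstein's theorem [1], the uniform distance from $|s|$ to the polynomials of degree at most $N$ on $[-1,1]$ is at least $c/N$. The Hahn–Banach theorem then gives a signed measure $\mu$ on a diameter of $\Omega$, with direction $\theta$, that has total variation $1$, annihilates these polynomials, and satisfies $\int\psi_{\theta,0}\,\mathrm d\mu\ge c/N$. By Lemma 4.2 this family leaves a distance of at least $cn^{-1/(k-1)}$. For every $k$ this exceeds $e_n(\mathfrak M_1)$ by a power of $n$.

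**Remark 4.7.** The proof of A) uses convexity of the $\phi_i$ only to ensure their continuity in the interior of $S$. The lower bound therefore holds for any $n$ integrals of such continuous functions against the standard measure. It concerns functions fixed in advance, and we make no claim about divergences chosen sequentially from earlier values. For unrestricted models with $k\ge4$ we do not know whether the factor $(\ln n)^{1/(k-2)}$ in $r_n^*$ is necessary.
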